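# Determining how many Gaussian bags a ball can separate in multi-instance classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-instance rule which labels a bag as positive when one of its instances lies inside a ball. The data are $m\sim\alpha d$ bags of $K$ independent standard normal instances in $\mathbb R^d$, and we let $d\to\infty$ before $K\to\infty$. For two classes of equal size, we prove that separating balls cease to exist at
$$\alpha=\log_2\Big(\tfrac e2\sqrt{\pi\ln K}\,\ln\ln K\Big)+o_K(1),$$
and we give the formula for any fixed class proportions. Its leading term had been predicted, without proof, in statistical physics. One linear program finds a separator when $\alpha$ is below a constant. Above a second constant, also independent of $K$, no algorithm which is stable under small noise finds one, nor does any normalized polynomial of degree $o(d)$. If at most half of the bags are negative, a fixed number $p$ of balls has $p$ times the capacity of one, up to a bounded error.

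**Keywords:** Multi-Instance Learning, Spherical Separation, Storage Capacity, Second Moment Method, Stable Algorithms.

## 1 Introduction

In Multi-Instance Learning [6], labels are attached to bags of vectors, and a bag is positive when at least one of its vectors meets some condition. Carrizosa, Gordillo and Plastria [2] take this condition to be membership of a ball. They select one representative from each positive bag and look for two concentric balls solving
$$\max\ r_{-1}^2-r_{+1}^2\quad\text{s.t.}\quad\begin{array}{l}\|x-x_0\|\le r_{+1}\ \text{ for every representative }x,\\ \|x-x_0\|\ge r_{-1}\ \text{ for every negative instance }x.\end{array}\tag{1}$$
The maximum runs over the representatives, the center and the radii. Their Theorem 3.1 says that (1) has a finite optimum exactly when no hyperplane strictly separates some choice of representatives from the negative instances. They turn to a heuristic in high dimension, and they observe that random databases become easier to separate as the dimension grows.

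This raises two questions. How many bags can be separated in dimension $d$ when the labels carry no information? And for how many can a separator be found?

### 1.1 Origin of the problem and earlier contributions

For bags with one instance, both answers are $2d$ to first order, by the theorem of Cover [4] and linear programming. With $K>1$ instances the problem is not convex. The work closest to ours is the following.

- **Worst-case bounds.** Halfspaces on bags of size $K$ have VC dimension of order $d\log K$ [7, 22]. We will see that this greatly overestimates the capacity on Gaussian bags. Häberle and Bölcskei [14] extend Cover's theory to networks with pooling, but their pooling precedes the trained linear rule.

- **The tempotron.** This model neuron fires when the maximum over time of a linear potential exceeds a threshold. Using extreme value theory and the replica method, Rubin, Monasson and Sompolinsky [21] predicted a capacity of $\ln\ln K/(2\ln2)$ patterns per weight, where $K$ is the effective number of independent time windows. They also predicted that the solutions form many small clusters. We know of no proof of either prediction.

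- **Nonconvex perceptrons.** The capacity of the Ising perceptron was determined in [5, 15], subject to numerical conditions. Montanari, Zhong and Zhou [20] found the leading term for the spherical perceptron with a large negative margin, and compared it with the threshold of a linear program.

- **Barriers for stable algorithms.** Forbidden configurations of solutions rule out stable algorithms in several random problems [10, 11]. Huang and Sellke introduced tree-shaped configurations [16], and a correlation inequality which reaches polynomials of sublinear degree [17].

### 1.2 Our approach

We work with independent standard normal instances and a fixed proportion $q$ of negative bags, letting $d\to\infty$ first and $K\to\infty$ afterwards. Put $H=-q\ln q-(1-q)\ln(1-q)$. We prove that the number of separable bags per dimension is
$$\alpha_K=\frac1H\,\ln\Big(\frac{e\,q\ln(1/q)}{H}\,\sqrt{\pi\ln K}\;\ln\ln K\Big)\tag{2}$$
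up to an additive error tending to zero. This proves the law of [21] in the independent Gaussian model, and it identifies all the further terms which do not vanish. We also prove that stable algorithms fail beyond a constant, although $\alpha_K\to\infty$.

The precision in (2) comes from counting solutions by their active points, in the spirit of the optimality conditions in [2]. We truncate a second moment by cluster size, as in [3], and amplify it by concentration, as in [9].

Section 2 fixes the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 analyzes a linear program, and Section 6 proves the barrier. Section 7 treats $p$ balls, and Section 8 concludes.

## 2 Modeling the problem

The database has $m$ bags $X_j$ of $K$ instances each, and all instances are independent with law $N(0,I_d)$. The labels $Y_j=\pm1$ are fixed in advance, with $m_+$ positive and $m_-$ negative. We assume $m/d\to\alpha$ and $m_-/m\to q\in(0,1)$. Write $q_-=q$, $q_+=1-q$ and $\theta=\sqrt{2\ln K}$.

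The symbols $o(1)$, $o(d)$ and "whp" (with probability tending to one) refer to $d\to\infty$ with $K$ and $\alpha$ fixed. The symbol $o_K(1)$ refers to $K\to\infty$. Constants $c,C$ and those in $O(\cdot)$ do not depend on $K$ or $d$. Define
$$\Sigma(\alpha)=\ln\big(e\sqrt{2\pi}\,q\ln(1/q)\,\alpha\theta\big)-\alpha H .$$
Since $\alpha_K\sim\ln\ln K/(2H)$, every fixed real $\delta$ satisfies
$$\Sigma(\alpha_K+\delta)=-\delta H+o_K(1).\tag{3}$$

### 2.1 Lifting the instances

Let $n=d+1$ and
$$y(x)=\Big(x,\ \frac{\|x\|^2-d}{\sqrt{2d}}\Big)\in\mathbb R^n .$$
A unit vector $u\in\mathbb R^n$ *separates* the database if, for some threshold $b$, the inequality $\max_{x\in X_j}u^\top y(x)>b$ holds exactly for the positive bags. Every separating ball or halfspace gives such a vector.

On a finite database, an open halfspace can be replaced by a large ball. We therefore prove existence for halfspaces and non-existence for all $u$. Both statements are monotone in $\alpha$, since bags can be discarded.

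### 2.2 Known tools

Let $\varphi$ and $\Phi$ be the normal density and distribution function, and let $\bar\Phi=1-\Phi$. For $b,h\ge0$,
$$b\bar\Phi(b)\le\varphi(b)\le(b+1)\bar\Phi(b),\qquad\bar\Phi(b+h)\le e^{-bh-h^2/2}\,\bar\Phi(b).\tag{4}$$
If $K\bar\Phi(b)$ stays between two positive constants as $K\to\infty$, then $b\sim\theta$, $\varphi(b)\sim\theta\bar\Phi(b)$, and $\bar\Phi(b+h/\theta)\sim e^{-h}\bar\Phi(b)$ for bounded $h$. We also use the following results.

- **(T1)** (Theorem of the alternative.) If no $v$ satisfies all the inequalities $a_i+g_i^\top v>0$, then some nonzero $\mu\ge0$ has $\sum\mu_ig_i=0$ and $\mu^\top a\le0$.
- **(T2)** [13] Let $S$ be a closed set of unit vectors with $\mathbb E\sup_{\mu\in S}\mu^\top h\le\sqrt d/2$, where $h$ is standard normal. Whp, $S$ misses the kernel of a standard normal matrix with $d-1$ rows.
- **(T3)** [12] Whp, every $\mu$ in the kernel of a standard normal $d\times L$ matrix, $L>d$, has $\|\mu\|_1\ge c\sqrt{d/\ln(eL/d)}\,\|\mu\|_2$.
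- **(T4)** [19] For the standard normal measure, $\Pr(A)\Pr(\operatorname{dist}(\cdot,A)\ge t)\le e^{-t^2/4}$.
- **(T5)** [24] The convex hull of $l+2$ independent standard normal vectors in $\mathbb R^l$ contains the origin with probability $(l+2)2^{-l-1}$.

## 3 Non-existence of separating balls

We first show that the extra coordinate behaves like a normal one.

**Lemma 3.1.** *As $d\to\infty$, the density $f_u$ and the distribution function of $u^\top y(x)$ converge uniformly to $\varphi$ and $\Phi$, uniformly over unit vectors $u$.*

**Proof.** Write $u=(w,a)$ and $z=2a^2t^2/d$. The characteristic function converges to $e^{-t^2/2}$, uniformly in $u$. For $d\ge4$ its modulus is
$$(1+z)^{-d/4}\exp\Big(-\frac{\|w\|^2t^2}{2(1+z)}\Big)\le\Big(1+\frac{2t^2}d\Big)^{-d/4}\le\frac1{1+t^2/2}.$$
Fourier inversion gives the claim for densities, and Scheffé's lemma gives it for distribution functions. □

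For $0<j<m$, let $\mathcal N_j$ be the number of separable labellings with exactly $j$ negative bags.

**Lemma 3.2.** *Let $K$ be large and $1\le\alpha\le K$. There is an event $\Omega$, symmetric in the bags and holding whp, such that*
$$\limsup_d\tfrac1d\ln\mathbb E\Big[\sum_j\mathcal N_j;\,\Omega\Big]\le\ln(C\alpha\theta).\tag{5}$$
*If moreover $\alpha\to\infty$ with $K$, then*
$$\limsup_d\tfrac1d\ln\mathbb E[\mathcal N_{m_-};\,\Omega]\le\Sigma(\alpha)+\alpha H+o_K(1).\tag{6}$$

**Proof.** Add an independent normal noise to the last coordinate of each $y$. Separability is an open condition, so its variance can tend to zero fast enough that, whp, every separable labelling remains separable. Now $y$ has a density, and Lemma 3.1 still holds. Let $\Omega$ be the event that no labelling is lost and that all $\|y\|^2\le d+d^{2/3}$.

*Selecting active points.* Fix a separable labelling with $j$ negative bags. Call $(u,b)$, with $u\ne0$, feasible if the maximum of $u^\top y$ is at least $b$ in each positive bag and at most $b$ in each negative bag. Let $k$ be the least integer such that some feasible $u$ is supported on the first $k$ coordinates. Discard the other coordinates, and fix $u_k=1$ or $u_k=-1$ so that feasible pairs exist.

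The feasible vectors $(b,u_1,\dots,u_{k-1})$ form a union of polyhedra, one for each choice of representatives. These are bounded, because a recession direction would contradict the choice of $k$. Take the lexicographically smallest feasible vector, and take as representatives the maximizers of $u^\top y$ there. This vector is a vertex of the corresponding polyhedron. By general position, exactly $k$ constraints are active.

The $k$ constraint hyperplanes form $2^k$ orthants. Exactly one has its apex as lexicographic minimum, since each edge line has exactly one increasing direction. Hence the active instances and the sign of $u_k$ determine which active instances are positive.

Suppose $s$ of them are positive, and put $j'=j+s$. Let $\phi$ be the probability that a new instance has $u^\top y\le b$. The other $Kj'-k$ instances of the negative bags and the active positive bags all satisfy this inequality. Each of the other $m-j'$ bags contains an instance which does not.

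By exchangeability, $s$ prescribed points among the $k$ are the ones forced to be positive with conditional probability at most $1/\binom ks$. The number of labellings and active sets, multiplied by this factor, is
$$\binom mj\binom{m-j}sK^s\binom{jK}{k-s}\binom ks^{-1}\le\binom m{j'}\frac{(Kj')^k}{k!}.$$

*The law of the hyperplane.* Consider the two oriented hyperplanes $u^\top y=b$, now with $\|u\|=1$, through $k$ independent points of $\mathbb R^k$. By the affine Blaschke–Petkantschin formula [23], their intensity with respect to $du\,db$ is
$$f_u(b)^k\;\mathbb E\big[\,|\det((1,P_uy_i))_{i\le k}|\ \big|\ u^\top y_i=b\text{ for all }i\,\big],$$
where $P_u$ projects onto $u^\perp$.

For independent rows with a common second moment matrix $M$, we have $\mathbb E\det^2=k!\det M\le k!(\operatorname{tr}M/k)^k$. If $k\le d$, then $M=I$. If $k=n$, working on $\Omega$ lets us replace by zero each row with $\|y_i\|^2>d+d^{2/3}$, and then $\operatorname{tr}M\le n+d^{2/3}$. Finally, $|S^{k-1}|\sqrt{k!}\le e^{o(d)}(2\pi)^{k/2}$. Using one factor $f_u(b)$ to integrate over $b$, we obtain
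$$\mathbb E[\mathcal N_j;\Omega]\le e^{o(d)}\sup_{k,s,u,b}\ \frac{(Kj')^k}{k!}\big(\sqrt{2\pi}f_u(b)\big)^{k-1}\binom m{j'}\phi^{Kj'-k}(1-\phi^K)^{m-j'}.\tag{7}$$

*Optimizing.* Put $\phi^K=e^{-\lambda}$ and $\nu=j'/m$. Suppose $\phi\ge1/2$. Lemma 3.1 and (4), applied separately for $\Phi^{-1}(\phi)\le\theta$ and $\Phi^{-1}(\phi)>\theta$, give
$$Kf_u(b)/\phi\le(\theta+C)\lambda+2 .$$
Since $Kj'\ge k$, a value $\phi<1/2$ contributes at most $(1-2^{-K})^{-m}$ times the bound so obtained at $\phi=1/2$.

We have $A^k/k!\le(e\max\{A/n,1\})^n$ for $k\le n$. Also $\binom m{j'}e^{-\lambda j'}(1-e^{-\lambda})^{m-j'}\le e^{-mD}$, where $D$ is the relative entropy of a Bernoulli($\nu$) variable with respect to a Bernoulli($e^{-\lambda}$) variable. So the exponential rate of (7) is at most
$$2^{1-K}\alpha+\sup_{\nu,\lambda}\Big\{1+\ln^+\big[\sqrt{2\pi}\,\alpha\nu((\theta+C)\lambda+2)\big]-\alpha D\Big\}.$$
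As $D\ge\nu\lambda-\ln2$, the expression in braces is at most $\ln(C\alpha\theta)-(\alpha-1)D$. This proves (5).

It also shows that only $D=O(1/\alpha)$ matters in (6). There $\nu=q+O(1/\alpha)$, so $\lambda=\ln(1/q)+o_K(1)$, and (6) follows. □

**Theorem 3.1.** *Fix $q\in(0,1)$ and $\delta>0$. If $K$ is large enough and $\alpha\ge\alpha_K+\delta$, then whp no ball and no halfspace separates the database. Problem (1) then has a finite optimal value, which is not positive.*

**Proof.** Take $\alpha=\alpha_K+\delta$. By symmetry, the probability of separability together with $\Omega$ is $\mathbb E[\mathcal N_{m_-};\Omega]/\binom m{m_-}$. Its exponential rate is at most $\Sigma(\alpha)+o_K(1)$, which is negative by (3). Finiteness follows from [2, Theorem 3.1], and a positive value would give a separating ball. □

## 4 Existence of separating balls

The first lemma turns a slowly decaying exponential probability into a probability tending to one. We state it for $p$ vectors in view of Section 7.

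**Lemma 4.1.** *Fix $p$ and $C_0$. Let $K$ be large, $1\le\alpha\le K$ and $b_+-b_-=K^{-1/20}$. Suppose that, with probability at least $\exp(-C_0K^{-1/5}d)$, there are vectors $w_1,\dots,w_p$ of norm at most 2 such that:*

- *every positive bag has an instance with $w_l^\top x\ge b_+$ for some $l$;*
- *every negative instance has $w_l^\top x\le b_-$ for all $l$.*

*Then, whp, a union of $p$ open halfspaces separates the database.*

**Proof.** Let $\varepsilon=C_0K^{-1/5}$. By (T4), whp the database is within Euclidean distance $3\sqrt{\varepsilon d}$ of one having such vectors. Fix $l$. List as $x_i$, with labels $Y_i$, all the negative instances and the positive instances which reach $b_+$ for $w_l$ in that nearby database. With $b=(b_++b_-)/2$,
$$a_i:=Y_i(w_l^\top x_i-b)\ge\tfrac12K^{-1/20}-e_i,\qquad\|e\|_2\le6\sqrt{\varepsilon d}.$$
Suppose no $v$ makes all the numbers $a_i+Y_ix_i^\top v$ positive. By (T1), some nonzero $\mu\ge0$ has $\sum\mu_iY_ix_i=0$ and $\mu^\top a\le0$. Hence $\|\mu\|_1\le CK^{-1/20}\sqrt d\,\|\mu\|_2$. For large $K$ this contradicts (T3), applied to the matrix of all instances. Thus each $w_l$ can be corrected to a vector $w_l+v$ which strictly separates its list. □

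For the rest of this section, fix $\delta>0$, take $\alpha=\alpha_K-\delta$, and let $K$ be large. Ignoring one coordinate if necessary, assume $d$ is even. Define
$$\Phi(b_+)^K=q,\qquad b_-=b_+-K^{-1/20},\qquad F_\pm=\Phi(b_\pm)^K,\qquad f_\pm=K\varphi(b_\pm)\Phi(b_\pm)^{K-1}.$$
Then $F_\pm=q+O(\theta K^{-1/20})$ and $f_\pm=(1+o_K(1))\,\theta q\ln(1/q)$. Put
$$r=\alpha^{-5/6}/\theta,\qquad J_0=e^{-\sqrt d}\sqrt{d!},\qquad M_j(w)=\max_{x\in X_j}w^\top x.$$

**Definition 4.1.** A *vertex* is a vector $w$ with $1\le\|w\|\le1+1/d$ such that $M_j(w)\ge b_+$ for all positive bags and $M_j(w)\le b_-$ for all negative bags. Equality must hold for exactly $d/2$ bags of each class, each at a unique *active* instance $x_j$. Let $J(w)$ be the absolute determinant of the active instances.

The vertex is *optimal* if $w=\sum\mu_jY_jx_j$ with all $\mu_j>0$. It is *good* if it is optimal, $J(w)\ge J_0$, and at most $\exp(d\alpha^{-1/4})$ optimal vertices lie within distance $r$ of it.

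We study
$$Z=\sum_{w\text{ good}}\frac1{J(w)} .$$
We use the Kac–Rice formula [1, Chapter 6]. For a nondegenerate Gaussian system of equations, it equates the expected sum of a weight over the solutions with the integral of the density of the equations times the conditional mean of the weight multiplied by the Jacobian. Our weight cancels the Jacobian. Summing over the active sets gives
$$\mathbb EZ=\int\varrho(w)\Pr\nolimits_w(w\text{ is good})\,dw.\tag{8}$$
On the shell $1\le\|w\|\le1+1/d$ we have $\varrho(w)=e^{o(d)}\varrho$, where
$$\varrho=\binom{m_+}{d/2}\binom{m_-}{d/2}(f_+f_-)^{d/2}(1-F_+)^{m_+-d/2}F_-^{\,m_--d/2}.$$
Under $\Pr_w$, the active bags are chosen uniformly and each bag is conditioned on its equality or inequality. The components orthogonal to $w$ remain independent standard normal vectors. Let $V$ be the volume of the shell.

**Lemma 4.2.** *We have $\mathbb EZ=e^{o(d)}2^{-d}V\varrho$, and $J_0\,\mathbb EZ\ge e^{\delta Hd/2}$ for large $d$.*

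**Proof.** Work under $\Pr_w$. The $d$ active instances have components $g_j$ in $w^\perp$. These satisfy a relation $\sum a_jg_j=0$ with $\|a\|=1$. The vector $a$ is unique up to sign, and its line is uniformly distributed.

Optimality requires the event $W$ that all $Y_ja_j$ have the same sign. Changing the signs of the $g_j$ shows that $\Pr(W)=2^{1-d}$, and that $W$ is independent of every quantity invariant under such changes.

*Optimality and the determinant.* On $W$, the vertex is optimal when $\sum|a_j|Y_jb_{Y_j}>0$. This has probability at least $1/2$, because $\sum|a_j|Y_j$ is symmetric and $b_+\ge b_->0$. Also on $W$,
$$J(w)=\|w\|^{-1}\Big|\sum|a_j|Y_jb_{Y_j}\Big|\,\det\Big(\sum g_jg_j^\top\Big)^{1/2}.$$
The determinant, taken in $w^\perp$, is distributed as a product of independent variables $\chi_2^2,\dots,\chi_d^2$. Whp it is at least $d!/d^C$, and the absolute value of the sum is at least $1/d$. So $J(w)\ge J_0$ whp, given $W$.

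*Neighboring vertices.* For each positive bag let $x_j$ be its maximizer at $w$. Let $w'$ be an optimal vertex with $\|w'-w\|\le r$. Its *list* consists of the positive bags with $w'^\top x_j<b_+$, each together with a maximizer $x_j'$ at $w'$.

Take $x_j'$ as representative of a listed bag, and $x_j$ otherwise. Then $w'$ satisfies all the resulting constraints, and these include its active ones. By optimality and the Karush–Kuhn–Tucker conditions, $w'$ is the point of least norm of this polyhedron. Thus the list determines $w'$.

Write $w'=\gamma w+v$ with $v\perp w$. Then $\|v\|\le r$ and, for large $d$, $|1/\gamma-1|\le r^2$. For a listed bag put
$$h_j=\big(w^\top x_j-(1+r^2)b_+\big)_+,\qquad h_j'=\big((1-r^2)b_+-w^\top x_j'\big)_+ .$$
The components $g_j,g_j'$ of $x_j,x_j'$ in $w^\perp$ satisfy $|v^\top g_j|\ge\gamma h_j$ and $|v^\top g_j'|\ge\gamma h_j'$. With $\|h\|^2=\sum(h_j^2+h_j'^2)$, some choice of signs therefore gives
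$$\Big\|\sum(\pm h_jg_j\pm h_j'g_j')\Big\|\ge\frac{\|h\|^2}{2r}.\tag{9}$$
The number $L$ of possible lists satisfying (9) is invariant under sign changes, so it is independent of $W$.

For fixed signs and fixed projections on $w$, the left side of (9) is distributed as $\|h\|\chi_{d-1}$. Let $\sigma=\alpha^{-2/3}$ and $t=\theta^2/\sigma^2$. Chernoff's bound and a sum over lists and signs give
$$\mathbb EL\le(1-8tr^2)^{-d/2}\prod_{j\text{ positive}}\Big(1+4\,\mathbb E\sum_{x_j'\ne x_j}e^{-t(h_j^2+h_j'^2)}\Big),$$
where we have also conditioned on the set of active bags.

Write the projections as $b_++s/\theta$. Given the maximum of a bag, its other instances lie below it and have intensity at most $Ce^{2\max\{-s,0\}}\,ds$. In an active bag the maximum has $s=0$. In an inactive bag it has a bounded density on $s>0$. Moreover $r^2b_+\theta\le\sigma$.

The inner expectation is therefore $O(\sigma)$ for an active bag and $O(\sigma^2)$ for an inactive one. Hence
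$$\ln\mathbb EL\le Cd\,(tr^2+\sigma+\alpha\sigma^2)\le Cd\alpha^{-1/3}.$$
By Markov's inequality, $L\le\exp(d\alpha^{-1/4})$ whp.

*The first moment.* We have shown that $2^{-d-1}\le\Pr_w(w\text{ is good})\le2^{1-d}$, so (8) gives the first claim. Stirling's formula gives $VJ_0=(2\pi)^{d/2}e^{o(d)}$ and
$$\lim_d\tfrac1d\ln\varrho=\ln\big(2e\alpha\theta q\ln(1/q)\big)-\alpha H+o_K(1).$$
The exponential rate of $J_0\mathbb EZ$ is thus $\Sigma(\alpha)+o_K(1)=\delta H+o_K(1)$. □

The next estimate is a finite form of the Hüsler–Reiss law [18].

**Lemma 4.3.** *Let $\xi,\xi'$ be jointly normal, each standard, with correlation $\rho\in(-1,1)$. For $b>0$ put $\tau=b\sqrt{(1-\rho)/(1+\rho)}$. Then*
$$\Pr(\xi,\xi'>b)\le2\bar\Phi(b)\bar\Phi(\tau),\qquad G:=\Pr(\xi,\xi'\le b)\le\Phi(b)^{2\Phi(\tau)},\qquad\sqrt{1-\rho^2}=\frac{2\tau b}{b^2+\tau^2}.$$

**Proof.** The first probability equals $2\int_b^\infty\varphi(s)\bar\Phi(\tau s/b)\,ds$. Consequently $G\le1-2\bar\Phi(b)\Phi(\tau)$, and Bernoulli's inequality applies. The identity follows by solving for $\rho$. □

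**Lemma 4.4.** *For large $d$, $\mathbb EZ^2\le\exp(2K^{-1/5}d)\,(\mathbb EZ)^2$.*

**Proof.** Pairs of good vertices at distance at most $r$ contribute at most $\exp(d\alpha^{-1/4})\,\mathbb EZ/J_0$. By Lemma 4.2, this is at most $(\mathbb EZ)^2$.

The remaining pairs $w,w'$ are almost surely linearly independent, and we apply the Kac–Rice formula to them. Of the conditions for being good, we retain only optimality.

Condition on the projections of all instances on the plane spanned by $w,w'$. Suppose $\ell$ instances are active at both vertices, and condition on those too. Project orthogonally to this plane and to these instances. At an optimal vertex, the $d-\ell$ other signed active instances then have the origin in their convex hull, in dimension $d-\ell-2$. The two vertices use disjoint sets of such instances. By (T5), both are optimal with probability at most $4d^24^{\ell-d}$. This bound is trivially true for $\ell\ge d-2$.

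*Factorizing over bags.* Put $A_+=1-F_++z_+f_+$ and $A_-=F_-+z_-f_-$, where $z_\pm>0$ satisfy $z_\pm f_\pm/A_\pm=1/(2\alpha q_\pm)$. A binomial probability within $o(d)$ of its mean is $e^{o(d)}$, so
$$\varrho=e^{o(d)}(z_+z_-)^{-d/2}A_+^{m_+}A_-^{m_-}.$$

In the two-point density, attach a factor $z_\pm$ each time a bag is active, and a factor 4 to each instance active at both vertices. Dropping the restriction on the numbers of active bags bounds the density, weighted by $4^\ell$, by $(z_+z_-)^{-d}B_+^{m_+}B_-^{m_-}$. Here $B_\pm$ is the total weight of one bag.

By uniform continuity, we may compute $B_\pm$ at $\|w\|=\|w'\|=1$, at a total cost $e^{o(d)}$. Let $\rho=w^\top w'$. For either class, omit its subscript, take $\tau$ and $G$ from Lemma 4.3, and put $\zeta=zK\varphi(b)=O(1/\alpha)$. Separating the cases in which the bag is active zero, one or two times gives
$$B_-=G^K+2\zeta\Phi(\tau)G^{K-1}+U,$$
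$$B_+=(1-2F+G^K)+2\big(zf-\zeta\Phi(\tau)G^{K-1}\big)+U,$$
$$U=\frac{K-1}K\zeta^2\Phi(\tau)^2G^{K-2}+\frac{4\zeta^2\varphi(\tau)G^{K-1}}{K\varphi(b)\sqrt{1-\rho^2}}.$$
Since $G=1-O(1/K)$, Lemma 4.3 yields
$$B_\pm-A_\pm^2\le F^{2\Phi(\tau)}\big(1\mp\zeta\Phi(\tau)\big)^2-F^2(1\mp\zeta)^2+O\Big(\zeta^2\varphi(\tau)\big(\tau+\tfrac1\tau\big)+\tfrac1K\Big).\tag{10}$$

The inner product of two random directions has density proportional to $(1-\rho^2)^{(d-3)/2}$. So the distant pairs contribute at most $(\mathbb EZ)^2\exp(d\sup E+o(d))$, where
$$E(\rho)=\tfrac12\ln(1-\rho^2)+\alpha q_+\ln\frac{B_+}{A_+^2}+\alpha q_-\ln\frac{B_-}{A_-^2},\qquad-1<\rho\le1-\frac{r^2}2 .$$

*Bounding $E$.* Let $\tau$ now be the value for $b_-$, which is the smaller of the two. Throughout the range, $\tau\ge\alpha^{-5/6}/3$.

1. Suppose $\tau\le\alpha$. Then $A_\pm=q_\pm+O(1/\alpha)$, and (10) gives $B_\pm\le q_\pm-c\min\{\tau,1\}+O(1/\alpha)$. By (3), $\alpha H=\ln(\alpha\theta)+O(1)$. Therefore
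$$E\le\ln(2\tau/b_-)+\alpha H-c\alpha\min\{\tau,1\}+O(1)=\ln(\alpha\tau)-c\alpha\min\{\tau,1\}+O(1)<0.$$

2. Suppose $\tau>\alpha$. Then (10) gives
$$E\le\tfrac12\ln(1-\rho^2)+C\alpha\big(e^{-\tau^2/3}+1/K\big).$$
This is negative for $\rho\ge1/2$. For $\rho<1/2$ we have $\tau^2\ge b_-^2/3$, so $E\le K^{-2/9+o_K(1)}\le K^{-1/5}$.

Adding the near and the distant pairs proves the lemma. □

**Theorem 4.1.** *Fix $q\in(0,1)$ and $\delta>0$. If $K$ is large enough and $\alpha\le\alpha_K-\delta$, then whp the database is separated by a halfspace, and hence by a ball. Problem (1) is then unbounded.*

**Proof.** Take $\alpha=\alpha_K-\delta$. By Lemma 4.4 and the Cauchy–Schwarz inequality, $\Pr(Z>0)\ge\exp(-2K^{-1/5}d)$. Apply Lemma 4.1 with $p=1$, and then [2, Theorem 3.1]. □

**Remark 4.1.** By Theorems 3.1 and 4.1, balls and halfspaces have the same capacity up to $o_K(1)$. On these data, a finite positive optimum of (1) can have nonvanishing probability only for $\alpha$ in a window of width $o_K(1)$.

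## 5 A linear program for a constant number of bags per dimension

**Algorithm 5.1.**

1. In each positive bag, select the instance with the largest first coordinate.
2. By linear programming, look for a hyperplane which strictly separates these representatives from all negative instances.

**Theorem 5.1.** *There is an absolute constant $\alpha_0>0$ such that, for all large $K$ and all $\alpha\le\alpha_0$, Algorithm 5.1 succeeds whp.*

**Proof.** Let $K\bar\Phi(b)=1$. For each representative or negative instance $x_i$, put $a_i=Y_ib(x_{i,1}-b)$ and $g_i=Y_i(x_{i,2},\dots,x_{i,d})$. The $g_i$ are independent standard normal vectors, independent of $a$. It suffices to solve the inequalities $a_i+g_i^\top v>0$.

By (T1), failure means that the kernel of the matrix with columns $g_i$ meets
$$S=\{\mu\ge0:\ \|\mu\|=1,\ \mu^\top a\le0\}.$$
On $S$ we have $\mu^\top h\le\|(h-a)_+\|$. Hence $(\mathbb E\sup_S\mu^\top h)_+^2\le\sum\psi(a_i)$, where $\psi(t)=\mathbb E(h_1-t)_+^2$.

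In a negative bag, the values $a_i$ have intensity $K\varphi(b-t/b)/b\le2e^t$, and $\int\psi(t)e^t\,dt<\infty$.

For a representative, $\Pr(a_i<-t)=\Phi(b-t/b)^K$. By (4), this is at most $\exp(-e^{t/2})$ for $0\le t\le b^2$. For $t>b^2$ it is at most $2^{1-K}\Phi(b-t/b)$. Also $\psi(t)\le2+2\min\{t,0\}^2$.

So each bag contributes to $\sum\psi(a_i)$ a term whose mean is bounded by an absolute constant. By the law of large numbers, the sum is at most $Cm$ whp. For $\alpha$ small this is below $d/4$, and (T2) applies. □

## 6 A barrier for stable algorithms

Let the database evolve in time, each coordinate being an independent stationary Gaussian process with covariance $e^{-|t-t'|}$. Denote it by $X(t)$. Let $\Delta((u,t),(u',t'))$ be the $L^2$ distance between $u^\top y(x(t))$ and $u'^\top y(x(t'))$.

With $\rho=e^{-|t-t'|}$, the cross-covariance of the two lifted vectors is $\operatorname{diag}(\rho,\dots,\rho,\rho^2)$. For unit vectors it follows that
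$$\Delta^2\ge2(1-\rho),\qquad\|u-u'\|\le\sqrt3\,\Delta,\qquad\Delta\le\|u-u'\|+2\sqrt{|t-t'|}.\tag{11}$$
A *chain* is a finite sequence of pairs $(u,t)$ in which $u$ separates $X(t)$ and consecutive pairs are at distance at most $2/\theta$.

**Lemma 6.1.** *There is $\alpha_1$, depending only on $q$, with the following property. Let $K$ be large and $\alpha\ge\alpha_1$, and fix at most $d+1$ times. For large $d$, the probability that some chain using these times has diameter at least $\theta^{-1/2}$ is at most $e^{-d/10}$.*

**Proof.** Let $R\ge9$ be an absolute constant, chosen below. Put $D_l=R4^l/\theta$, $k=\lceil\log_2\ln\theta\rceil$ and $N=2^k$. For large $K$ we have $D_k\le\theta^{-1/2}$.

*Extracting a tree.* In a chain of diameter at least $D_l$, take a shortest subchain with this property. Its ends are at distance at least $D_l$, and its diameter is at most $D_l+2/\theta$. Take its shortest initial and final segments of diameter at least $D_{l-1}$, and repeat in each.

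Starting at $l=k$, we obtain pairs $(u_i,t_i)$ indexed by the $N$ leaves of a binary tree. If the smallest subtree containing two leaves has height $l$, their distance lies in $[D_l/2-4/\theta,\ D_l+2/\theta]$.

Given the times $t_i$, call $(v_1,\dots,v_N)\in(\mathbb R^n)^N$ *admissible* if $1\le\|v_i\|^2\le1+\theta^{-2}$ for all $i$, and each pair of height $l$ satisfies
$$\Delta((v_i,t_i),(v_j,t_j))\ge D_l/3,\qquad\|v_i-v_j\|\le3D_l .$$

*Two statistics.* Fix an admissible configuration and a set $I$ of at least $N/2$ leaves. Let $K\bar\Phi(b)=1/20$. For an instance $x$ put $\xi_i=v_i^\top y(x(t_i))$ and
$$\nu(x)=\#\{i\in I:\xi_i>b\},\qquad\nu'(x)=\#\{i\in I:\xi_i>b+1/\theta\}.$$

The variables $\xi_i$ and $(\xi_i+\xi_j)/2$ are asymptotically normal, uniformly over configurations. Indeed, after a rotation their linear parts involve two coordinates, and the central limit theorem applies to the squares of the others. For a pair of height $l$, the average has variance at most $1+\theta^{-2}-D_l^2/36\le1-D_l^2/72$. The tail estimates of Section 2.2 give, for large $K$ and then large $d$,
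$$K\Pr(\xi_i>b)\le\tfrac1{10},\qquad K\Pr(\xi_i>b+\tfrac1\theta)\ge\tfrac1{60},\qquad K\Pr(\xi_i,\xi_j>b)\le e^{-R^216^l/200}.$$

Suppose $\nu\ge2$, and let $l$ be the height of the smallest subtree containing the counted leaves. Then $\nu\le2^l$, and two of those leaves form a pair of height $l$. For $R$ large enough,
$$K\,\mathbb E[e^\nu;\nu\ge2]\le N\sum_{l\ge1}2^le^{2^l}e^{-R^216^l/200}\le\frac{|I|}{1000}.$$
We use the elementary inequalities
$$e^\nu-1\le2\nu+e^\nu\mathbf 1_{\nu\ge2},\qquad e^{\nu/100-\nu'}-1\le\frac\nu{50}-\frac{\nu'}2+e^\nu\mathbf 1_{\nu\ge2}.$$
They give $K(\mathbb Ee^\nu-1)\le|I|/4$ and $K(\mathbb Ee^{\nu/100-\nu'}-1)\le-|I|/200$. Define
$$S^+=\sum_{x\text{ in positive bags}}\nu(x)-\frac{m_+|I|}2,\qquad S^-=\sum_{x\text{ in negative bags}}\Big(\frac{\nu(x)}{100}-\nu'(x)\Big).$$
By independence of the instances,
$$\mathbb Ee^{S^\pm}\le\exp\big(-N\min\{m_+,m_-\}/400\big).\tag{12}$$

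*The volume of the admissible set.* Put $\sigma=1/(7\theta\sqrt n)$ and $V_0=(2\pi\sigma^2)^{nN/2}$. A ball of radius $s$ in $\mathbb R^n$ has volume at most $(2\pi\sigma^2)^{n/2}(12\theta s)^n$. Among the pairs of consecutive leaves, $N/2^l$ have height $l$. Since $N\ge\ln\theta$, the admissible set has volume at most
$$V_0\Big(24\theta\prod_{l=1}^k(36R4^l)^{N/2^l}\Big)^n\le V_0e^{C_1Nn},\tag{13}$$
where $C_1$ is absolute.

*The effect of a long chain.* Assume $\|x\|^2\le2d$ for all instances at all the given times. This fails with probability at most $e^{-d/8}$, and it implies $\|y\|^2\le4n$.

Suppose a long chain exists, and extract its tree. Let $v_i$ be $u_i$ plus an independent $N(0,\sigma^2I_n)$ vector. This configuration is admissible with probability $1-o(1)$. Each $\xi_i$ is now normal, with mean $u_i^\top y(x(t_i))$ and standard deviation at most $2/(7\theta)$. There are two cases.

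1. At least half of the $u_i$ separate with a threshold at least $b$. Let $I$ consist of them. For $i\in I$, each positive bag has an instance with $\xi_i>b$ with probability at least $1/2$. So $S^+$ has nonnegative mean over the perturbation.

2. At least half separate with a threshold below $b$. Let $I$ consist of them. For $i\in I$ and every negative instance, (4) gives $\Pr(\xi_i>b+1/\theta)\le e^{-49/8}\Pr(\xi_i>b)$. As $e^{-49/8}<1/100$, the statistic $S^-$ has nonnegative mean.

The statistics are bounded by a multiple of $d$ depending only on $K$ and $\alpha$. Conditioning on admissibility therefore changes their means by $o(d)$. The perturbation has density at most $1/V_0$. By Jensen's inequality, one of the two statistics satisfies
$$\int_{\text{admissible}}e^{S^\pm}\,dv\ge V_0e^{-o(d)}.$$

Take $\alpha_1=400(C_1+1)/\min\{q_+,q_-\}$. For fixed times, set $I$ and sign, (12), (13) and Markov's inequality bound the probability of this event by $e^{-Nd+o(d)}$. There are at most $2^{N+1}(d+1)^N$ such choices. □

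**Theorem 6.1.** *Fix $q\in(0,1)$. Let $K$ be large and $\alpha\ge\alpha_1$.*

1. *Whp, every connected component of the set of separating unit vectors has diameter at most $(2\ln K)^{-1/4}$.*

2. *Let $\mathcal A$ be any measurable map from databases to unit vectors, and let $1/d\le\varepsilon\le1/(4\theta^2)$. Write $X=X(0)$ and $X'=X(\varepsilon)$. For large $d$,*
$$\Pr\big(\mathcal A(X)\text{ separates }X,\ \ \mathcal A(X')\text{ separates }X',\ \ \|\mathcal A(X)-\mathcal A(X')\|\le1/\theta\big)\le e^{-\varepsilon d/10}.$$
*Hence, if $\varepsilon d\to\infty$ and $\mathcal A$ is stable in the sense that the last condition holds whp, its success probability tends to zero.*

3. *Let $P$ be a polynomial map from databases to $\mathbb R^n$, of degree $o(d)$, with $\mathbb E\|P\|^2\le1$. For each fixed $c>0$, the probability that $\|P\|\ge c$ and $P/\|P\|$ separates tends to zero.*

**Proof.** Part 1 is Lemma 6.1 with a single time.

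For part 2 we follow [17]. Call the event $B$, and note that it is symmetric in $X,X'$. The operator $Lg(X)=\mathbb E[\mathbf 1_B\,g(X')\mid X]$ is self-adjoint. Let $T=2\lfloor1/(2\varepsilon)\rfloor\le d$. The event $B$ holds at each of $T$ consecutive steps with probability
$$\langle1,L^T1\rangle\ge\langle1,L1\rangle^T=\Pr(B)^T,$$
by the spectral theorem and Jensen's inequality.

When this happens, (11) shows that the outputs form a chain. Its squared diameter is at least $2(1-e^{-1/2})\ge1/\theta$. So $\Pr(B)^T\le e^{-d/10}$, which gives the bound.

The databases $X,X'$ are independent and identically distributed given $X(\varepsilon/2)$. Thus the probability of success on both is at least the square of the success probability. This proves the consequence.

For part 3, let $D\ge1$ bound the degree, with $D=o(d)$, and take $\varepsilon=(Dd)^{-1/2}$. The Hermite expansion gives $\mathbb E\|P(X)-P(X')\|^2\le2D\varepsilon\to0$, while $\varepsilon d\to\infty$. So the probability that both norms are at least $c$ and the directions differ by more than $1/\theta$ tends to zero. Part 2 and the same squaring argument finish the proof. □

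**Remark 6.1.** For $\alpha_1\le\alpha\le\alpha_K-\delta$, separating balls exist and the algorithms of Theorem 6.1 do not find them. The ratio of the two ends of this interval tends to infinity with $K$.

## 7 Extension to $p$ balls

In the $p$-balls rule of [2, Section 7.1], a bag is positive when it meets a union of $p$ balls. The choice of $p$ is left open there. On Gaussian bags we can say how many balls are needed to fit the labels.

**Theorem 7.1.** *Fix $p\ge1$ and $q\in(0,1/2]$. There is $C_2=C_2(p,q)$ such that, for all large $K$, whp a union of $p$ balls separates the database if $\alpha\le p\alpha_K-C_2$, and whp none does if $\alpha\ge p\alpha_K+C_2$.*

**Proof.** Take $\alpha=p\alpha_K+C_2$. By (5) and Markov's inequality, whp one ball produces at most $(C\alpha\theta)^d$ labellings. Then $p$ balls produce at most $(C\alpha\theta)^{pd}$. For $C_2$ large this is an exponentially small fraction of $\binom m{m_-}$, and symmetry gives the second claim.

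Now take $\alpha=p\alpha_K-C_2$, $\Phi(b_+)^{pK}=q$ and $b_-=b_+-K^{-1/20}$. Let $Z$ be the Haar measure of the orthonormal frames $(w_1,\dots,w_p)$ satisfying the two conditions of Lemma 4.1.

Consider two frames with inner products $\rho_{ij}$, and define $\tau_{ij}$ by Lemma 4.3 with $b=b_-$. At either threshold, let $a$ be the probability that an instance exceeds it for some vector of the first frame. Let $sa$ be the probability that it does so for both frames. Then $0\le s\le1$, and Lemma 4.3 gives
$$s\le\big(1+O(1/K)\big)\frac2p\sum_{i,j}\bar\Phi(\tau_{ij}).$$

With $F=(1-a)^K$, a whole bag stays below the threshold for both frames with probability $(1-(2-s)a)^K\le F^{2-s}$. So a negative bag contributes a factor at most $F^{-s}$ to the normalized second moment. A positive bag contributes at most
$$\frac{1-2q+q^{2-s}}{(1-q)^2}\le(1-q)^{-s}.$$
This holds because the left side is log-convex in $s$ for $q\le1/2$, with equality at $s=0$ and $s=1$.

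For two independent frames, the matrix $Q=(\rho_{ij})$ has density $\det(I-Q^\top Q)^{(d-2p-1)/2}$, up to a factor polynomial in $d$ [8]. By Hadamard's inequality, the determinant is at most $\prod_{i,j}(1-\rho_{ij}^2)$. Therefore
$$\limsup_d\frac1d\ln\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le p^2\sup_\rho\Big\{\tfrac12\ln(1-\rho^2)+2\beta\bar\Phi(\tau)\Big\},$$
where
$$\beta=\alpha H/p+o_K(1)=\ln(\beta\theta)-C_2H/p+O(1).$$

For $\tau\le\beta$, the expression in braces is at most $\ln(\beta\tau)-c\beta\min\{\tau,1\}-C_2H/p+O(1)$. This is negative for $C_2$ large. For $\tau>\beta$ it is at most $K^{-1/5}$, as in case 2 of Lemma 4.4. So $\Pr(Z>0)\ge\exp(-2p^2K^{-1/5}d)$, and Lemma 4.1 applies. □

**Remark 7.1.** Let $q\le1/2$ and $\alpha=a\alpha_K$, where $a>0$ is fixed and not an integer. For large $K$, the least number of balls which separates the database is whp $\lceil a\rceil$.

## 8 Conclusions and extensions

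For large bags of independent Gaussian instances, the capacity of the ball rule is (2), up to a vanishing error. It grows like $\ln\ln K$, while the worst-case bound grows like $\ln K$. Below it, even uninformative labels can be fitted exactly, so the mere existence of a separating ball is no evidence of structure. One linear program reaches a constant number of bags per dimension, and stable algorithms cannot go beyond another constant.

Several questions remain. Formula (2) is asymptotic, and we have not determined the capacity for a given small $K$. The constants $\alpha_0$ and $\alpha_1$ do not match. Theorem 6.1 does not cover all polynomial-time algorithms, and we do not claim that the Variable Neighborhood Search of [2] is stable. It would also be of interest to allow dependence within bags, as in the continuous-time tempotron, and to let $p$ grow.

## References

[1] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, (2009).

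[2] E. Carrizosa, J. Gordillo, and F. Plastria. Building Separating Concentric Balls to Solve a Multi-Instance Classification Problem. Optimization Online, (2008).

[3] A. Coja-Oghlan and L. Zdeborová. The Condensation Transition in Random Hypergraph 2-Coloring. In *Proc. SODA*, (2012).

[4] T. M. Cover. Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, (1965).

[5] J. Ding and N. Sun. Capacity Lower Bound for the Ising Perceptron. In *Proc. STOC*, (2019).

[6] T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez. Solving the Multiple Instance Problem with Axis-Parallel Rectangles. *Artificial Intelligence*, 89:31–71, (1997).

[7] D. I. Diochnos, R. H. Sloan, and G. Turán. On Multiple-Instance Learning of Halfspaces. *Information Processing Letters*, 112:933–936, (2012).

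[8] M. L. Eaton. *Group Invariance Applications in Statistics.* Institute of Mathematical Statistics, (1989).

[9] A. M. Frieze. On the Independence Number of Random Graphs. *Discrete Mathematics*, 81:171–175, (1990).

[10] D. Gamarnik, A. Jagannath, and A. S. Wein. Low-Degree Hardness of Random Optimization Problems. In *Proc. FOCS*, (2020).

[11] D. Gamarnik, E. C. Kızıldağ, W. Perkins, and C. Xu. Algorithms and Barriers in the Symmetric Binary Perceptron Model. In *Proc. FOCS*, (2022).

[12] A. Yu. Garnaev and E. D. Gluskin. The Widths of a Euclidean Ball. *Doklady Akademii Nauk SSSR*, 277:1048–1052, (1984).

[13] Y. Gordon. On Milman's Inequality and Random Subspaces which Escape through a Mesh in $\mathbb R^n$. *Lecture Notes in Mathematics*, 1317:84–106, (1988).

[14] K. Häberle and H. Bölcskei. Separation Capacity of Scattering Networks. arXiv:2606.30822, (2026).

[15] B. Huang. Capacity Threshold for the Ising Perceptron. In *Proc. FOCS*, (2024).

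[16] B. Huang and M. Sellke. Tight Lipschitz Hardness for Optimizing Mean Field Spin Glasses. In *Proc. FOCS*, (2022).

[17] B. Huang and M. Sellke. Strong Low Degree Hardness for Stable Local Optima in Spin Glasses. arXiv:2501.06427, (2025).

[18] J. Hüsler and R.-D. Reiss. Maxima of Normal Random Vectors: Between Independence and Complete Dependence. *Statistics & Probability Letters*, 7:283–286, (1989).

[19] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, (2001).

[20] A. Montanari, Y. Zhong, and K. Zhou. Tractability from Overparametrization: The Example of the Negative Perceptron. *Probability Theory and Related Fields*, 188:805–910, (2024).

[21] R. Rubin, R. Monasson, and H. Sompolinsky. Theory of Spike Timing-Based Neural Classifiers. *Physical Review Letters*, 105:218102, (2010).

[22] S. Sabato and N. Tishby. Multi-Instance Learning with Any Hypothesis Class. *Journal of Machine Learning Research*, 13:2999–3039, (2012).

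[23] R. Schneider and W. Weil. *Stochastic and Integral Geometry.* Springer, (2008).

[24] J. G. Wendel. A Problem in Geometric Probability. *Mathematica Scandinavica*, 11:109–111, (1962).
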